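# Stochastic Linear Complementarity Problems with Recourse and Unknown Probabilities: Sharp Portfolio Sizes in the Symmetric Positive Definite Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the here-and-now recourse model for stochastic linear complementarity problems when the scenarios are known but their probabilities are not. We ask how many decisions must be prepared so that, for every distribution, one of them is within a prescribed factor of optimal. The matrices are assumed to be symmetric, to have eigenvalues in $[1,c]$, and to depend affinely on $r$ parameters. For $m$ variables with equal recourse prices the factor is $C(r,c)\sqrt m$, and the order $\sqrt m$ is shown to be unavoidable. For $r=1$, the worst-case number of decisions is exactly $\lfloor \pi/(4\arctan(1/\sqrt c))\rfloor$. As $c$ grows, it has order $c\log c$ for $r=2$ and order $c^{r-1}$ for each fixed $r\ge3$. The upper bounds depend neither on $m$ nor on the number of scenarios, and the lower bounds hold for every finite factor.

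**Key Words.** stochastic linear complementarity problem, here-and-now decision, recourse, portfolio of solutions, condition number, Chebyshev nodes, self-concordant barrier.

## 1 Introduction

A linear complementarity problem (LCP) with random data rarely has a solution common to all scenarios. Lin and Fukushima [7] proposed to fix the decision in advance and to repair each scenario by a priced recourse. This gives the following stochastic mathematical program with equilibrium constraints (SMPEC):

$$\begin{array}{ll}\text{minimize}& E_\omega[d^Tz(\omega)]\\ \text{subject to}& 0\le y\perp (M(\omega)y+q(\omega)+z(\omega))\ge0,\\ & z(\omega)\ge0,\quad \omega\in\Omega.\end{array}\tag{1.1}$$

Here $y\in\Re^m$ and $d>0$. We take $\Omega$ to be a compact metric space, possibly finite, on which $M$ and $q$ are continuous. Let

$$w(y,\omega):=M(\omega)y+q(\omega),\qquad z(y,\omega):=\max(-w(y,\omega),0).$$

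By [7, Corollaries 3.1 and 3.2], when $\omega$ has distribution $P$, problem (1.1) amounts to minimizing $\theta_P(y):=E_P[d^Tz(y,\omega)]$ over the generally nonconvex set

$$\mathcal F:=\{y\ge0\mid y[i]\,w(y,\omega)[i]\le0\ \text{ for all } i \text{ and }\omega\}.$$

The methods in [6, 7] take $P$ as given. Yet $\mathcal F$ does not involve $P$, and Example 4.1 of [7] has the same solution for all probabilities. This suggests asking how many essentially different decisions the probabilities can call for.

Following [3], we call a finite set $Y\subseteq\mathcal F$ an *$\alpha$-portfolio* if

$$\min_{y\in Y}\theta_P(y)\le\alpha\min_{y\in\mathcal F}\theta_P(y)\quad\text{for every distribution }P\text{ on }\Omega.\tag{1.2}$$

Admitting only distributions with full support, as in [7], gives the same notion. Indeed, one may replace $P$ by $(1-\epsilon)P+\epsilon P_0$, where $P_0$ has full support, and let $\epsilon\downarrow0$.

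For an integer $r\ge1$ and a real $c\ge1$, let $\mathcal C(r,c)$ be the class of instances whose matrices $M(\omega)$ are symmetric, have eigenvalues in $[1,c]$, and lie in an affine space of dimension at most $r$. Nothing further is assumed about $m$, $\Omega$ or $q$. Put $\nu(d):=\|d\|/\min_i d[i]$, which is $\sqrt m$ for equal prices. We study two numbers.

- $N_r(c)$ is the least $K$ for which there is a constant $C$ such that every instance in $\mathcal C(r,c)$ has a $C\nu(d)$-portfolio with at most $K$ elements.
- $W_r(c)$ is the largest number of distinct *wait-and-see solutions* that can belong to $\mathcal F$ for an instance in $\mathcal C(r,c)$. A wait-and-see solution is the solution of $0\le y\perp w(y,\omega)\ge0$ for one $\omega$.

We will prove that

$$N_1(c)=W_1(c)=\left\lfloor\frac{\pi}{4\arctan(1/\sqrt c)}\right\rfloor.\tag{1.3}$$

For $c\ge2$, we will prove that both numbers are $\Theta(c\log c)$ when $r=2$ and $\Theta(c^{r-1})$ when $r\ge3$, with constants depending only on $r$.

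The closest earlier results concern general problems with several objectives [3, 4, 9]. For $L$ positive objectives whose ratios are at most $u$, Theorem 1 of [3] gives a $(1+\epsilon)$-portfolio of size $L(12\epsilon^{-1}\log(4Lu/\epsilon))^{L-1}$. In (1.1), $L$ is the number of scenarios and $u$ may be infinite. Our bounds involve neither quantity. The price is a larger factor, which Example 2.2 shows to be necessary. We know of no earlier bounds on $N_r(c)$ or $W_r(c)$.

Several ingredients have precedents. Lemma 3.1 mixes the rows of two matrices, as do the row $\mathcal W$-property [12] and the associated error bounds [13]. Our algorithm uses the cheapest-first clustering rule from facility location [10]. The first jump of (1.3), at $c=3+2\sqrt2$, is Strang's threshold for positive definiteness of $AB+BA$ [11]. The count by layers in Section 4.2 is modeled on the counting of Macbeath regions [1].

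Section 2 gives two examples. Section 3 reduces the question to one about matrices, and Section 4 answers it. Throughout, $u[i]$ is the $i$th coordinate of $u$, $u_\pm:=\max(\pm u,0)$, and $e$ is the vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. We write

$$\sigma:=\frac{c+1}{2},\qquad \eta:=\frac{c-1}{c+1}.$$

## 2 Examples

Multiplying $M$ and $q$ by a positive constant changes neither $\mathcal F$ nor the portfolios, so we leave the examples unnormalized. In both, $d=e$.

**Example 2.1** Consider the two scenarios

$$M_1=\begin{pmatrix}1&1\\1&3\end{pmatrix},\quad q_1=-\begin{pmatrix}1\\3\end{pmatrix},\qquad M_2=\begin{pmatrix}3&1\\1&1\end{pmatrix},\quad q_2=-\begin{pmatrix}3\\1\end{pmatrix}.$$

The eigenvalues are $2\pm\sqrt2$, so $c=3+2\sqrt2$. The wait-and-see solutions $(0,1)^T$ and $(1,0)^T$ both lie in $\mathcal F$. Each is the only decision of cost zero in its own scenario. Hence no single decision is an $\alpha$-portfolio for any $\alpha$.

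The second example explains the factor $\nu(d)$ in the definition of $N_r(c)$.

**Example 2.2** Let $c>1$ and $m=2n+1$. Let $a\in\Re^{2n}$ have $n$ entries $\eta/\sqrt{2n}$ and $n$ entries $-\eta/\sqrt{2n}$. Take one matrix and $L+1$ vectors:

$$M=\begin{pmatrix}1&a^T\\a&I\end{pmatrix},\qquad q_0=\begin{pmatrix}-1\\ e/(1-\eta^2)\end{pmatrix},\qquad q_\ell=\begin{pmatrix}-1\\-(1-3^{-\ell})a\end{pmatrix},\quad \ell=1,\dots,L.$$

The extreme eigenvalues $1\pm\eta$ have ratio $c$. For $(t,v)\in\mathcal F$, scenario $0$ gives $\|v\|\le\eta t$ and then $t\le1+\eta^2t$. Thus $t\le1/(1-\eta^2)$, and scenario $0$ now forces $v=0$. Therefore $\mathcal F=\{(1-x,0)\mid 0\le x\le1\}$.

In scenario $\ell\ge1$ the cost is $x+\eta\sqrt{n/2}\,|x-3^{-\ell}|$, whose minimum is at most $3^{-\ell}$. If $\alpha<\eta\sqrt{m-1}/4$, an $\alpha$-portfolio must contain a point with $|x-3^{-\ell}|<3^{-\ell}/2$. These intervals are disjoint, so it has at least $L$ elements. Hence portfolios whose size is bounded independently of $L$ need a factor of order $\sqrt m$.

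## 3 Reformulations and a Selection Algorithm

In this section, we bound portfolio sizes from below and above by conditions on the matrices alone. All instances belong to $\mathcal C(r,c)$. The set $\mathcal F$ contains $0$ and is compact, since $\|y\|^2\le y^TM(\omega)y\le-q(\omega)^Ty$ on $\mathcal F$.

**Theorem 3.1** *(a) For any $\alpha$, an $\alpha$-portfolio contains all wait-and-see solutions that lie in $\mathcal F$. In particular, $W_r(c)\le N_r(c)$.*

*(b) Let $\Omega$ be finite, and let the matrices $M(\omega)$ be as in the definition of $\mathcal C(r,c)$. If there are distinct points $y(\omega)\in\Re^m$, $\omega\in\Omega$, with*

$$M(\omega)\big(y(\omega')-y(\omega)\big)\le0,\qquad\forall\omega,\omega'\in\Omega,\tag{3.1}$$

*then $W_r(c)\ge|\Omega|$.*

Proof: (a) A point of $\mathcal F$ has cost zero in scenario $\omega$ exactly when it solves the LCP of that scenario. This LCP has a unique solution [2]. Apply (1.2) to the point mass at $\omega$.

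(b) Translate all the points by one vector so that they become nonnegative, and set $q(\omega):=-M(\omega)y(\omega)$. Then $y(\omega)$ solves the LCP of scenario $\omega$, and (3.1) puts every $y(\omega')$ in $\mathcal F$. ∎

For the upper bounds, define

$$\gamma(A,B):=\min_{\|u\|=1}\big(u_+^TBu-u_-^TAu\big)=\min_{\|u\|=1}\big(u^TAu+u_+^T(B-A)u\big).\tag{3.2}$$

This function is continuous. Replacing $u$ by $-u$ shows that $\gamma(A,B)=\gamma(B,A)$.

**Lemma 3.1** *For any $y,y'\in\mathcal F$ and $\omega,\omega'\in\Omega$,*

$$\gamma(M(\omega),M(\omega'))\,\|y-y'\|\le\big(\|z(y,\omega)\|^2+\|z(y',\omega')\|^2\big)^{1/2}.$$

Proof: Let $u:=y-y'$. If $u[i]>0$, then $y[i]>0$, so $w(y,\omega')[i]\le0$ and

$$(M(\omega')u)[i]=w(y,\omega')[i]-w(y',\omega')[i]\le z(y',\omega')[i].$$

In the same way, $u[i]<0$ implies $-(M(\omega)u)[i]\le z(y,\omega)[i]$. Hence

$$u_+^TM(\omega')u-u_-^TM(\omega)u\le u_+^Tz(y',\omega')+u_-^Tz(y,\omega).$$

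The left side is at least $\gamma(M(\omega),M(\omega'))\|u\|^2$. Apply the Cauchy–Schwarz inequality to the right side. ∎

The lemma leads to the following procedure, which uses neither $P$ nor $d$.

**Algorithm S:**

Step 1: Choose $\tau\in(0,1)$. Set $\Omega_1:=\Omega$ and $k:=1$.

Step 2: Let $(y^k,\omega_k)$ minimize $\|z(y,\omega)\|$ over $\mathcal F\times\Omega_k$.

Step 3: Set $\Omega_{k+1}:=\{\omega\in\Omega_k\mid\gamma(M(\omega),M(\omega_k))\le\tau\}$. If this set is empty, return $\{y^1,\dots,y^k\}$. Otherwise increase $k$ by one and go to Step 2.

**Theorem 3.2** *Algorithm S terminates, and the selected scenarios satisfy*

$$\gamma(M(\omega_k),M(\omega_l))\le\tau,\qquad k\ne l.\tag{3.3}$$

*For each $y\in\mathcal F$ there is a $k$ such that, for all $\omega\in\Omega$,*

$$\|y^k-y\|\le\frac{\sqrt2}{\tau}\|z(y,\omega)\|,\qquad\|z(y^k,\omega)\|\le\Big(1+\frac{\sqrt2\,c}{\tau}\Big)\|z(y,\omega)\|.\tag{3.4}$$

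*Consequently, the output is a $(1+\sqrt2c/\tau)\nu(d)$-portfolio for every $d>0$.*

Proof: The sets $\Omega_k$ are compact, so Step 2 is well defined, and (3.3) holds by construction. By (3.2), $\gamma(A,B)\ge1-\|A-B\|$ for the matrices of the instance. The selected matrices are therefore at mutual distance at least $1-\tau$ in a bounded set, which proves termination.

Given $y\in\mathcal F$, let $\bar\omega$ minimize $\|z(y,\cdot)\|$ on $\Omega$, and take $k$ with $\bar\omega\in\Omega_k\setminus\Omega_{k+1}$. Then $\gamma(M(\bar\omega),M(\omega_k))>\tau$ and $\|z(y^k,\omega_k)\|\le\|z(y,\bar\omega)\|$. Lemma 3.1 gives the first inequality of (3.4). The second follows because $z(\cdot,\omega)$ is Lipschitz with constant $c$. Finally, use $\min_id[i]\,\|z\|\le d^Tz\le\|d\|\|z\|$ for $z\ge0$ and take expectations. ∎

**Remark 3.1** The proof remains valid when $\mathcal F$ is replaced by a nonempty closed subset. It thus covers the side constraints of the general SMPEC in [7] for each fixed upper-level decision. By (3.4), a nonnegative first-stage cost with Lipschitz constant $\Lambda$ in $y$ adds $\sqrt2\Lambda/(\tau\min_id[i])$ to the factor.

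## 4 Portfolio Sizes

### 4.1 One parameter

When $r=1$, the matrices lie on a segment $M_t:=(1-t)M_0+tM_1$, $0\le t\le1$, whose endpoints are symmetric with eigenvalues in $[1,c]$. The next lemma determines which subintervals one decision can always serve.

**Lemma 4.1** *Let $\delta>0$ and $[s-\delta,s+\delta]\subseteq[0,1]$. Define $\psi\in(0,\pi/2)$ by $\delta=\sqrt{s(1-s)}\tan\psi$.*

*(a) For any such segment and any $t,t'\in[s-\delta,s+\delta]$, we have $\gamma(M_t,M_{t'})\ge\sigma(1-\eta/\cos\psi)$.*

*(b) If $\eta\ge\cos\psi$, there are symmetric $2\times2$ matrices $G_0,G_1$ with eigenvalues in $[1,c]$ and a vector $u\ne0$ such that $G_t:=(1-t)G_0+tG_1$ satisfies*

$$G_tu\le0\quad(t\le s-\delta),\qquad G_tu\ge0\quad(t\ge s+\delta).$$

Proof: Expansion shows that, for all real $t$ and $t'$,

$$\frac{(1-t)(1-t')}{1-s}+\frac{tt'}{s}=1+\frac{(t-s)(t'-s)}{\delta^2}\tan^2\psi.\tag{4.1}$$

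Let $u$ be a unit vector and $T$ a diagonal matrix with diagonal entries in $[s-\delta,s+\delta]$. Put $\lambda_0:=\|(I-T)u\|$ and $\lambda_1:=\|Tu\|$. By the Cauchy–Schwarz inequality and (4.1),

$$(\lambda_0+\lambda_1)^2\le\frac{\lambda_0^2}{1-s}+\frac{\lambda_1^2}{s}\le\frac1{\cos^2\psi}.\tag{4.2}$$

The second inequality is an equality if every diagonal entry of $T$ is $s\pm\delta$.

(a) Take $T_{ii}=t'$ if $u[i]>0$ and $T_{ii}=t$ otherwise. Since $\|M_j-\sigma I\|\le\sigma\eta$ for $j=0,1$,

$$u_+^TM_{t'}u-u_-^TM_tu=u^T(I-T)M_0u+u^TTM_1u\ge\sigma-\sigma\eta(\lambda_0+\lambda_1).$$

Now use (4.2).

(b) Take $T=\mathrm{diag}(s-\delta,s+\delta)$. The quantity $\lambda_1/s-\lambda_0/(1-s)$ is negative at $u=(1,0)^T$ and positive at $u=(0,-1)^T$. It therefore vanishes at a unit vector $u$ with $u[1]>0>u[2]$. At this vector, the equality in (4.2) gives $\lambda_0/(1-s)=\lambda_1/s=1/\cos\psi$.

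Any unit vector can be mapped to any other by a reflection. Hence there are symmetric orthogonal matrices $R_0,R_1$ with

$$R_0u=-\frac{\cos\psi}{1-s}(I-T)u,\qquad R_1u=-\frac{\cos\psi}{s}Tu.$$

Set $G_j:=\sigma(I+\cos\psi\,R_j)$. Its eigenvalues lie in $[1,c]$ because $\cos\psi\le\eta$. By (4.1),

$$(G_tu)[i]=\sigma\sin^2\psi\,\Big(1-\frac{(t-s)(T_{ii}-s)}{\delta^2}\Big)u[i].$$

Thus the two coordinates of $G_tu$ are positive multiples of $t-(s-\delta)$ and $t-(s+\delta)$, respectively. ∎

**Theorem 4.1** *Formula (1.3) holds for every $c\ge1$.*

Proof: Since $\arccos\eta=2\arctan(1/\sqrt c)$, the right side of (1.3) is $K:=\lfloor\pi/(2\arccos\eta)\rfloor\ge1$. For an integer $n\ge2$, put $\psi:=\pi/(2n)$ and consider the stretched Chebyshev nodes

$$t_k:=\frac12-\frac{\cos((2k-1)\psi)}{2\cos\psi},\qquad k=1,\dots,n.$$

They satisfy $0=t_1<\dots<t_n=1$. The interval $[t_k,t_{k+1}]$ has midpoint $s=\sin^2(k\psi)$ and half-length $\delta=\sin(k\psi)\cos(k\psi)\tan\psi$. So Lemma 4.1 applies to all $n-1$ intervals with the same angle $\psi$.

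(a) Take $n=K+1$, so that $\eta<\cos\psi$. Run Algorithm S with $\tau:=\frac\sigma2(1-\eta/\cos\psi)\in(0,\frac12]$, which depends only on $c$. By Lemma 4.1(a) and (3.3), each of the $K$ intervals contains the parameter of at most one selected scenario. Theorem 3.2 gives $N_1(c)\le K$.

(b) We show that $W_1(c)\ge K$. This is trivial for $K=1$. Otherwise take $n=K$, so that $\eta\ge\cos\psi$. Let $G^k_t$ and $u^k$ be given by Lemma 4.1(b) for $[t_k,t_{k+1}]$. Define

$$\Omega:=\{1,\dots,K\},\qquad M(\ell):=\mathrm{diag}(G^1_{t_\ell},\dots,G^{K-1}_{t_\ell}).$$

Let the $k$th block of $y(\ell)$ be $u^k$ if $k<\ell$ and $0$ otherwise. These $K$ points are distinct.

The $k$th block of $M(\ell)(y(\ell')-y(\ell))$ is $G^k_{t_\ell}u^k$ if $\ell\le k<\ell'$, it is $-G^k_{t_\ell}u^k$ if $\ell'\le k<\ell$, and it is zero otherwise. It is nonpositive in each case. Theorem 3.1 gives $K\le W_1(c)\le N_1(c)$. ∎

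Thus a $K$th decision first becomes necessary at $c=\cot^2(\pi/(4K))$. For $K=2,3,4$ these values are about $5.83$, $13.93$ and $25.27$. Moreover, $N_1(c)\sim\frac\pi4\sqrt c$ as $c\to\infty$.

**Corollary 4.1** *Let $r\ge1$. If $c<3+2\sqrt2$, then $N_r(c)=1$. If $c\ge3+2\sqrt2$, then $N_r(c)\ge W_r(c)\ge N_1(c)^r\ge2^r$.*

Proof: In the first case $\sqrt2\eta<1$. Lemma 4.1(a) with $s=\delta=\frac12$ gives $\gamma(A,B)\ge\sigma(1-\sqrt2\eta)$ for any two matrices of the instance. With a smaller $\tau$, Algorithm S stops after one selection.

In the second case, use the construction of part (b) above on $\Omega^r$, with matrices $\mathrm{diag}(M(\ell_1),\dots,M(\ell_r))$ and points $(y(\ell_1),\dots,y(\ell_r))$. These satisfy (3.1). ∎

### 4.2 Several parameters

Corollary 4.1 gives a lower bound of order $c^{r/2}$. For $r\ge2$ the true order is larger. Below, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $r$.

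**Theorem 4.2** *Let $c\ge2$. Then $N_2(c)\lesssim c\log c$, and $N_r(c)\lesssim c^{r-1}$ for $r\ge3$. Algorithm S with $\tau=\frac12$ meets these bounds, with the factor $(1+2\sqrt2c)\nu(d)$.*

The proof uses two known facts about a convex body $D\subset\Re^r$. Let $\mathbb B$ be the Euclidean unit ball.

- By John's theorem [5], $\mathbb B\subseteq D\subseteq r\mathbb B$ in suitable affine coordinates.
- By [8, Chapter 2], the interior of $D$ carries a self-concordant barrier $\Phi$ with parameter $\vartheta=O(r)$. In particular, $H(x):=\nabla^2\Phi(x)$ is continuous and positive definite, and

$$v^TH(x)v\le1\ \Rightarrow\ x+v\in D,\qquad\quad\nabla\Phi(x)^T(x'-x)\le\vartheta\quad\forall x'\in D.\tag{4.3}$$

Proof: If all matrices coincide, one scenario is selected. Otherwise we may take $r$ to be the exact dimension of their affine hull, since the final estimate below holds for every $r\ge1$ and increases with $r$.

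Let $D$ consist of the matrices $X$ in this hull with $\frac12I\preceq X\preceq2cI$. It is a convex body in the hull. Choose affine coordinates $x\mapsto X(x)$ in which $\mathbb B\subseteq D\subseteq r\mathbb B$. The linear map $V(v):=X(v)-X(0)$ then satisfies $\|V(v)\|\le2c\|v\|$. For $x\in D$, define a norm by

$$|v|_x^2:=\|V(v)X(x)^{-1/2}\|^2=\|V(v)X(x)^{-1}V(v)\|,$$

and let $U_x$ be its unit ball. Define the depth of $x$ by $h(x):=1-\min\{\lambda\ge0\mid x\in\lambda D\}$.

(a) *Packing.* Let $x_1,\dots,x_K$ be the coordinates of the selected matrices, and let $A:=X(x_k)\succeq I$. Since $\|u_+\|\le\|A^{1/2}u\|$,

$$u^TAu+u_+^T(X(x_l)-A)u\ge\big(1-|x_l-x_k|_{x_k}\big)u^TAu.$$

Hence (3.3) implies $|x_l-x_k|_{x_k}\ge\frac12$ for $l\ne k$.

Put $B_k:=x_k+\frac15U_{x_k}$. For $x\in B_k$ we have $\|A^{-1/2}(X(x)-A)A^{-1/2}\|\le\frac15$, that is,

$$\tfrac45X(x_k)\preceq X(x)\preceq\tfrac65X(x_k).\tag{4.4}$$

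If $B_k$ met $B_l$ with $l\neq k$, then $X(x_k)\succeq\frac23X(x_l)$, and so $|x_l-x_k|_{x_k}\le(1+\sqrt{3/2})/5<\frac12$. Thus the sets $B_k$ are disjoint.

For $x\in B_k$, (4.4) also gives $U_x\subseteq\frac65U_{x_k}$ and $x+\frac1{8c}\mathbb B\subseteq D$. The latter implies $h(x)\ge1/(8rc)$. Therefore

$$K=\sum_k\int_{B_k}\frac{dx}{\mathrm{vol}\,B_k}\le6^r\int_{\{h\ge1/(8rc)\}}\frac{dx}{\mathrm{vol}\,U_x}.\tag{4.5}$$

(b) *Chords.* We claim that, for $a,b>0$,

$$x+av\in D,\quad x-bv\in D\quad\Longrightarrow\quad|v|_x^2\le\frac{2c}{ab}.\tag{4.6}$$

Let $S:=X(x)^{-1/2}V(v)X(x)^{-1/2}$. The matrices $I+aS$ and $I-bS$ are positive definite and commute, so $abS^2\preceq I+(a-b)S$. Multiplying on both sides by $X(x)^{1/2}$ gives

$$ab\,V(v)X(x)^{-1}V(v)\preceq X(x+(a-b)v)\preceq2cI.$$

The last inequality holds because $-b<a-b<a$.

(c) *The volume of $U_x$.* Let $h=h(x)>0$. By (4.3) and (4.6), the convex set $\sqrt{2c}\,U_x$ contains the ellipsoid $\mathcal E:=\{v\mid v^TH(x)v\le1\}$. Since $x+hx\in D$ and $0\in D$, (4.6) shows that it also contains the point $\sqrt h\,x$.

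Suppose $h\le\frac12$. The point $x+\frac h{1-h}x$ lies on the boundary of $D$, so (4.3) gives $(x^TH(x)x)^{1/2}\ge1/(2h)$. Thus $\sqrt h\,x$ has length at least $1/(2\sqrt h)$ in the inner product defined by $H(x)$. Form the cone with this apex over the central section of $\mathcal E$ orthogonal to $x$ in that inner product. Its volume is $\gtrsim(h\det H(x))^{-1/2}$. For $h>\frac12$, the same bound holds for $\mathcal E$ itself. In both cases,

$$\frac1{\mathrm{vol}\,U_x}\lesssim c^{r/2}\big(h(x)\det H(x)\big)^{1/2}.\tag{4.7}$$

(d) *Summation.* For $j\ge0$, the layer $D_j:=\{x\mid2^{-j-1}<h(x)\le2^{-j}\}$ has volume $\lesssim2^{-j}$. Since $x+h(x)\mathbb B\subseteq D$, (4.3) gives $\|\nabla\Phi\|\lesssim2^j$ on $D_j$. The map $\nabla\Phi$ is injective, so

$$\int_{D_j}\det H\,dx=\mathrm{vol}\,\nabla\Phi(D_j)\lesssim2^{jr}.$$

By the Cauchy–Schwarz inequality,

$$\int_{D_j}(h\det H)^{1/2}dx\lesssim2^{-j/2}\big(2^{-j}2^{jr}\big)^{1/2}=2^{j(r/2-1)}.$$

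Together with (4.5) and (4.7), this yields

$$K\lesssim c^{r/2}\sum_{0\le j\le\log_2(8rc)}2^{j(r/2-1)}.$$

The right side has order $c\log c$ for $r=2$ and order $c^{r-1}$ for $r\ge3$. ∎

These bounds are sharp up to the hidden constants. The constructions are given in the appendix.

**Theorem 4.3** *Let $c\ge2$. Then $W_2(c)\gtrsim c\log c$, and $W_r(c)\gtrsim c^{r-1}$ for $r\ge3$.*

## 5 Conclusions

For symmetric positive definite data, the number of decisions needed to cover all distributions in (1.1), up to a factor $C(r,c)\nu(d)$, is bounded in terms of $r$ and $c$ alone. We have found its worst-case value exactly for one parameter, and its order in $c$ for every fixed number of parameters. In each case, the lower bound comes from wait-and-see solutions that are feasible here and now. The exact values for $r\ge2$ and $c\ge3+2\sqrt2$ remain open. Step 2 of Algorithm S is a nonconvex problem, and we make no claim of polynomial running time.

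## Appendix: Proof of Theorem 4.3

Since $W_r(c)\ge1$, we may assume that $\kappa:=c/10$ is large in terms of $r$. Let $\Omega\subset\Re^r$ be finite. A *cut* of $S\subseteq\Omega$ is a pair of affine functions $a,b$ on $\Re^r$ such that

$$1\le a\le\kappa\ \text{ and }\ b^2\le\kappa a\ \text{ on }\Omega,\qquad\quad|b|\ge a\ \text{ on }S.\tag{A.1}$$

It divides $S$ according to the sign of $b$, and it is also a cut of every subset of $S$.

**Lemma A.1** *If successive cuts divide $\Omega$ into single points, then $W_r(10\kappa)\ge|\Omega|$.*

Proof: We may assume $|\Omega|\ge2$. The cuts with two nonempty parts are the internal nodes of a binary tree. Let node $j$ have depth $n_j$ and apply the cut $(a_j,b_j)$ to $S_j$. For $\mu\ge0$, define matrices indexed by these nodes:

$$A(\omega):=\mathrm{diag}(a_j(\omega)),\qquad B_{jk}(\omega):=\begin{cases}b_k(\omega),&k=j,\\ \mu b_k(\omega),&k\text{ is a proper ancestor of }j,\\0,&\text{otherwise}.\end{cases}$$

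Set

$$M(\omega):=Q\begin{pmatrix}A(\omega)&B(\omega)^T\\B(\omega)&2\kappa I\end{pmatrix}Q^T,\qquad Q:=\frac1{\sqrt2}\begin{pmatrix}I&I\\-I&I\end{pmatrix}.$$

Then $M(\omega)$ is symmetric and affine in $\omega$. For $\mu=0$, it is orthogonally similar to a direct sum of $2\times2$ blocks. By (A.1), each block has determinant at least $\kappa$ and trace in $(0,3\kappa]$, so its eigenvalues lie in $[\frac13,3\kappa]$. Fix $\mu>0$ so small that the eigenvalues lie in $[0.32,\,3.2\kappa]$ for all $\omega\in\Omega$. After scaling, they lie in $[1,10\kappa]$.

For $0<\epsilon<1$, let $p(\omega)[j]:=\epsilon^{n_j}$ if $\omega\in S_j$ and $b_j(\omega)>0$, and let $p(\omega)[j]:=0$ otherwise. Put $y(\omega):=Q\binom{p(\omega)}{0}$. For $\omega\ne\omega'$ and $v:=p(\omega')-p(\omega)$, condition (3.1) reads

$$B(\omega)v+|A(\omega)v|\le0,\tag{A.2}$$

with componentwise absolute values. Let $k$ be the node that separates $\omega$ from $\omega'$. Then $v$ vanishes outside the subtree rooted at $k$, and $b_k(\omega)v[k]=-|b_k(\omega)|\epsilon^{n_k}$. In particular, $y(\omega)\ne y(\omega')$. There are three kinds of rows in (A.2).

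- Outside the subtree, the left side is zero.
- In row $k$, it equals $(a_k(\omega)-|b_k(\omega)|)\epsilon^{n_k}$, which is nonpositive by (A.1).
- In a row below $k$, it equals $-\mu|b_k(\omega)|\epsilon^{n_k}+O(\epsilon^{n_k+1})$. This is negative for small $\epsilon$, since $|b_k(\omega)|\ge1$.

As $\Omega$ is finite, one $\epsilon$ serves all pairs, and Theorem 3.1(b) applies. ∎

It remains to find large sets that can be divided in this way.

(a) *A family of cuts.* Write the points of $\Re^r$ as $(x,t)$ with $x\in\Re^{r-1}$. For $\xi\in\Re^{r-1}$, define the affine function

$$\ell_\xi(x,t):=t-2\xi^Tx+\|\xi\|^2=(t-\|x\|^2)+\|x-\xi\|^2.$$

Our sets $\Omega$ will satisfy $\|x\|\le\frac14$ and $0\le t-\|x\|^2\le\frac14$, and we use only $\|\xi\|\le\frac14$. Hence $\|x-\xi\|^2\le\ell_\xi\le\frac12$ on $\Omega$.

Let $h\ge1/\kappa$, and let $g$ be one of the functions

$$g=(x-\xi)[i]\qquad\text{or}\qquad g=\ell_\xi-\beta\quad(0\le\beta\le\sqrt h).$$

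In both cases $g^2\le h+\ell_\xi$ on $\Omega$. Therefore $a:=1+\ell_\xi/h$ and $b:=\sqrt{\kappa/h}\,g$ form a cut of $S$ whenever

$$|g|\ge\frac{h+\ell_\xi}{\sqrt{\kappa h}}\quad\text{on }S.\tag{A.3}$$

(b) *A Cantor construction.* Let $j_0$ be the least integer with $2^{j_0}\ge24r$. For $j\ge j_0$, put

$$\rho_j:=2^{-j}+24r\,4^{-j},\qquad R_j:=\sum_{k\ge j}\rho_k=2\cdot2^{-j}+32r\,4^{-j}.$$

Then

$$2\cdot2^{-j}\le R_j\le4\cdot2^{-j},\qquad\rho_j-R_{j+1}=16r\,4^{-j}\ge rR_j^2.\tag{A.4}$$

Let $\Gamma_{j_0}:=\{0\}$, and let $\Gamma_{j+1}$ consist of the *children* $\xi\pm\rho_j$ of the points $\xi\in\Gamma_j$. If $J>j$ and $x\in\Gamma_J$ descends from $\xi\in\Gamma_j$, then

$$R_J+rR_j^2\le\rho_j-(R_{j+1}-R_J)\le|x-\xi|\le R_j.\tag{A.5}$$

Moreover, the sign of $x-\xi$ identifies the child from which $x$ descends. In particular, $|\Gamma_j|=2^{j-j_0}$.

(c) *The case $r\ge3$.* Let $J:=\lfloor\log_2\kappa\rfloor$ and

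$$\Omega:=\{(x,\|x\|^2)\mid x\in\Gamma_J^{r-1}\}.$$

Here $\|x\|\le\sqrt r\,R_{j_0}\le\frac14$. For $j<J$ and $\xi\in\Gamma_j^{r-1}$, let $S$ be the set of points that descend from $\xi$ coordinatewise. By (A.5), on $S$ we have

$$|(x-\xi)[i]|\ge R_J+rR_j^2\ge1/\kappa+\ell_\xi\qquad\text{for every }i.$$

This is (A.3) with $h=1/\kappa$. The $r-1$ coordinate cuts thus divide $S$ into the corresponding sets of level $j+1$. By induction, $\Omega$ is divided into single points. Lemma A.1 gives

$$W_r(c)\ge2^{(J-j_0)(r-1)}\gtrsim c^{r-1}.$$

(d) *The case $r=2$.* Now $j_0=6$. Let $J$ be the largest integer with $2^J\le\sqrt\kappa/4$. For $6\le j\le J$, put $h_j:=64\cdot4^{-j}$ and $\delta_j:=4\sqrt{h_j/\kappa}$. Then

$$1/\kappa\le h_j\le\tfrac1{64},\qquad R_j^2\le h_j/4,\qquad\delta_j\le h_j/8.$$

For each $\xi\in\Gamma_j$, consider the parallelogram

$$|x-\xi|\le R_j,\qquad h_j\le\ell_\xi\le2h_j.$$

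Its points satisfy $|x|\le R_6\le\frac14$ and $0\le t-x^2\le2h_j$. Place in it a grid of mesh $2\delta_j$ in the affine coordinates $(x,\ell_\xi)$, starting at a corner. This grid has at least $R_jh_j/(2\delta_j^2)\ge2^{-j}\kappa/16$ points. Let $\Omega$ be the union of all the grids, and let $S(\xi)$ be the union of the grids of $\xi$ and its descendants.

On $S(\xi)$ we have $|x-\xi|\le R_j$. Hence $\ell_{\xi'}\le2h_j+4R_j^2\le3h_j$ there, whenever $|\xi'-\xi|\le R_j$. For such a center $\xi'$ and $h=h_j$, the right side of (A.3) is at most $\delta_j$. Note also that $2h_j\le\sqrt{h_j}$. So each of the functions

$$g=x-\xi'\quad(|\xi'-\xi|\le R_j),\qquad\quad g=\ell_\xi-\beta\quad(0\le\beta\le2h_j)$$

gives a cut of any subset of $S(\xi)$ on which $|g|\ge\delta_j$. We use these cuts in three steps.

1. On the grids of the proper descendants of $\xi$, we have $\ell_\xi\le2h_{j+1}+R_j^2\le\frac34h_j$. Thus $g=\ell_\xi-\frac78h_j$ separates them from the grid of $\xi$.
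2. The lines halfway between consecutive grid lines divide the grid of $\xi$ into single points.
3. On the remaining points, $|x-\xi|\ge\rho_j-R_{j+1}=h_j/2\ge\delta_j$. Thus $g=x-\xi$ separates $S(\xi-\rho_j)$ from $S(\xi+\rho_j)$.

At level $J$, only the second step is needed. By induction, the grids are disjoint and $\Omega$ is divided into single points. Each level contributes at least $2^{j-6}\cdot2^{-j}\kappa/16=\kappa/1024$ points. Lemma A.1 gives

$$W_2(c)\ge\frac{(J-5)\kappa}{1024}\gtrsim c\log c.$$

This proves Theorem 4.3. ∎
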